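# No reentrance at low temperature in the Parisi solution of the Hopfield model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the replica symmetric theory of the Hopfield model, the boundary of the retrieval phase bends back below $T\approx0.024$, so that cooling can destroy a memory. Steffan and Kühn conjectured that full replica symmetry breaking removes this reentrance. We prove this for the standard model with unbiased patterns. The largest load $\alpha_c(T)$ at which the Parisi formula has a retrieval solution is strictly decreasing on $0<T\le0.03$. In this range the boundary is therefore neither reentrant nor vertical. We also show that a retrieval solution at a temperature $T\le\alpha$ persists at all lower temperatures, provided that $\alpha\ge0.1381$ or that its overlap is at least $0.961$. The proof rests on a sign property of the Hessian of the Parisi functional.

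## 1 Introduction

Amit, Gutfreund and Sompolinsky [1] computed the phase diagram of the Hopfield model [2] under the assumption of replica symmetry (RS). Their retrieval boundary is reentrant [3]. The capacity rises to $0.138\,188\,5$ as the temperature is lowered to about $0.024$, and then falls back to $0.137\,905$ at $T=0$. The overlap along this part of the boundary is about $0.967$.

The backbending occurs just below the de Almeida–Thouless (AT) line [4], where RS fails. Steffan and Kühn [5] found that one and two steps of replica symmetry breaking (RSB) remove almost all of it. They conjectured that it disappears in the infinite Parisi scheme. Guided by the Parisi–Toulouse hypothesis [6], they expected a boundary that is vertical, or nearly so.

The infinite scheme is now known to give the free energy of the model, by a theorem of Ali, Boursier, Chen, Ho, Issa and Mourrat [7]. Alessandrelli and Fachechi [8] solved it numerically. They estimate $\alpha_c(0)=0.138\,198\,1(14)$ and see no reentrance within their uncertainty. The whole variation of the boundary below the AT line is thus of order $10^{-5}$. The Parisi–Toulouse hypothesis cannot decide its sign, since series expansions show that it is not exact even in the Sherrington–Kirkpatrick (SK) model [9].

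Here we determine that sign. For the standard model we prove that $\alpha_c(T)$ is strictly decreasing on $(0,0.03]$, an interval containing the entire RS reentrant range. The main step concerns the response of the order parameter to cooling. We find variables in which this response solves an integral equation with a positive kernel and a positive source.

We use several ideas from the SK literature. The curvature inequalities of Appendix A(i) come from the work of Lopatto [10,11]; see also Chen [12]. Appendix B adapts Lopatto's third-derivative argument for excluding gaps in the Parisi measure. Lemma 1 uses fixed-overlap forms of monotonicity and convexity properties due to Panchenko [13] and to Auffinger and Chen [14]. These works do not give the direction in which the magnetization moves with temperature.

Section 2 defines the model and its retrieval boundary. Section 3 derives the saddle point and response equations. Section 4 states and proves the results, with three lemmas deferred to appendices. Sections 5 and 6 discuss their meaning and their limits.

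## 2 The Hopfield Model

Let $\xi_i^\nu$, with $1\le i\le N$ and $1\le\nu\le\alpha N$, be independent uniform signs. The energy of a state $\sigma\in\{\pm1\}^N$ is
$$\mathcal H(\sigma)=-\frac1{2N}\sum_\nu\Big(\sum_i\xi_i^\nu\sigma_i\Big)^2 ,$$
and $\beta=1/T$.

An order parameter consists of a number $\ell>0$ and a nondecreasing, right-continuous function $\gamma:[0,\ell]\to[0,\beta]$ that equals $\beta$ near $\ell$. Put $\Gamma(t)=\int_t^\ell\gamma$, and let $\Phi$ solve
$$\Phi_t+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad \Phi(\ell,x)=T\ln\cosh\beta x .$$
The Parisi functional is
$$\mathcal P(h,\ell,\gamma)=\Phi(0,h)+\frac\alpha2\int_0^\ell\Big(\frac1{\Gamma(t)}-\frac T{\ell-t}\Big)dt+\frac{\alpha T}2\ln\frac{e\beta\ell}\alpha-\frac\ell2 .\tag{1}$$

We quote Theorem 1.1 and Proposition 1.2 of [7], whose radius is $r=\sqrt{\beta\ell/\alpha}$ and whose field is $\beta h$. The functional $\mathcal P$ is strictly convex in $\gamma$. It has a unique minimizer, which equals $\beta$ for $t\ge\beta^2\ell^2/(\alpha+\beta^2\ell)$. Moreover,
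$$\lim_{N\to\infty}\frac TN\,\mathbb E\ln\Big(2^{-N}\sum_\sigma e^{-\beta\mathcal H(\sigma)}\Big)=\sup_{h,\ell}\Big\{\min_\gamma\mathcal P-\frac{h^2}2\Big\}.\tag{2}$$

Near the capacity, retrieval states are metastable. As in [1,5], they are defined through the saddle point equations. A *retrieval solution* is a stationary point $(h,\ell)$, with $h>0$, of the expression in braces in (2). Its overlap with the retrieved pattern is $m=h$. The retrieval boundary is
$$\alpha_c(T)=\sup\{\alpha:\ \text{there is a retrieval solution at }(\alpha,T)\}.$$

## 3 The Parisi Free Energy

### 3.1 General theory

Put $u=\Phi_x$ and $C=\Phi_{xx}$. Let $X_t$ be the diffusion with unit variance rate and drift $\gamma u$, started at $h$. Inside expectations, functions are evaluated at $(t,X_t)$.

We use the standard regularity theory of the Parisi equation [11, Lemmas 2.1 and 3.1]. One has $0<C\le\beta(1-u^2)$. All $x$-derivatives of $u$ are bounded and depend continuously on $\gamma\in L^1$, and the ratios $\partial_x^nC/C$ are bounded.

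Define
$$Q(t)=\mathbb Eu^2,\qquad q(t)=\alpha\int_0^t\Gamma^{-2},\qquad H=Q-q,\qquad \chi=C(0,h).$$
By Itô's formula, $u(t,X_t)$ is a martingale, and
$$Q'=\mathbb EC^2,\qquad Q''=\mathbb E[C_x^2-2\gamma C^3],\qquad(\mathbb EC)'=-\gamma Q' .$$

The derivative of $\mathcal P$ with respect to $\gamma(t)$ is $H(t)/2$. Hence $\gamma$ is the minimizer exactly when every point of $I=\operatorname{supp}d\gamma$ maximizes $t\mapsto\int_0^tH$. Write $t_0=\min I$ and $t_1=\max I$. For $h>0$ we have $H(0)>0$, so
$$t_0>0,\qquad H=0\ \text{ and }\ H'\le0\ \text{ on }I .\tag{3}$$

At the minimizer, $2\partial_\ell\mathcal P=\beta(1-q(t_1))+\alpha/\Gamma(t_1)-1$. The function $\mathbb EC+\alpha/\Gamma$ has derivative $-\gamma H'$, so by (3) it takes the same value at $0$ and at $t_1$. Stationarity in $\ell$ is therefore equivalent to the first of the relations
$$\Gamma(0)=\frac\alpha{1-\chi},\qquad t_0=\frac{\alpha Q(t_0)}{(1-\chi)^2}.\tag{4}$$
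The second then follows from $H(t_0)=0$.

We call $(h,\ell,\gamma)$ a *saddle point with overlap $m$* if $\gamma$ is the minimizer, (4) holds, and $u(0,h)=m$. Retrieval solutions are the saddle points with $h=m>0$.

The variable $X_{t_0}$ is Gaussian with mean $h$ and variance $t_0$. We write
$$y=h/\sqrt{t_0},\qquad k=h/t_0,$$
and denote the standard Gaussian density by $\phi$. The density of $|X_t|$ is denoted by $\rho$. Thus
$$\rho(t_0,x)=2t_0^{-1/2}\phi(y)\,e^{-x^2/2t_0}\cosh kx .\tag{5}$$
For odd $f$ one has $\mathbb Ef(X_{t_0})=\mathbb E[f(X_{t_0})\tanh kX_{t_0}]$. We shall also need
$$M(w)=\int_0^\infty\operatorname{sech}^2z\,\cosh wz\,dz=\frac{\pi w/2}{\sin(\pi w/2)} .$$

### 3.2 Linear response

An even function $f$ given at time $t$ is always extended to earlier times by $f(r,x)=\mathbb E[f(X_t)\mid X_r=x]$. Put
$$R_s[f,\tilde f]=\int_0^s\gamma\,\mathbb E[f_x\tilde f_x]\,dr .$$
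Adding a small multiple of $f/2$ to $\Phi$ at a time $t\ge s$ changes both $u(s,\cdot)$ and the earlier drift. It changes $Q(s)$ at the rate
$$K(s;f)=\mathbb E[uf_x](s)+\tfrac12R_s[u(s)^2,f].\tag{6}$$
Itô's formula gives
$$\partial_sK(s;f)=\mathbb E[Cf_{xx}](s)+\tfrac12R_s[C(s)^2,f].\tag{7}$$

Adding a unit point mass at $t$ to $\gamma$ corresponds to $f=u(t)^2$. The resulting kernel $K(s,t)=\delta Q(s)/\delta\gamma(t)$ is symmetric, being the Hessian of $2\Phi(0,h)$. By (6) and (7), $\partial_sK$ drops by $2\mathbb EC^3$ as $s$ increases through $t$.

Changing $\beta$ changes the terminal condition at the rate $-T^2S(u)$, up to a constant. Here $S(u)$ is the entropy of an Ising spin with mean $u$.

### 3.3 Fixed overlap

**Lemma 1.** *For $\alpha,T>0$ and $0<m<1$ there is exactly one saddle point with overlap $m$. It depends continuously on $(\alpha,T,m)$. Its field $h_T(m)$ satisfies $h_T(m)\ge T\operatorname{artanh}m$, and*
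$$F_T(m)=\frac{m^2}2+\max_\ell\min_{h,\gamma}\,(\mathcal P-hm)$$
*has derivative $m-h_T(m)$.*

*Proof.* Let $\Lambda=\min_h(\Phi(0,h)-hm)$. Regard $f$, and the backward extension $\tilde f$ of $u(s)^2$, as functions of $u$. Then
$$\frac d{dr}\mathbb E[f_x\tilde f_x/C]=\mathbb E[C^3f_{uu}\tilde f_{uu}]-\gamma\,\mathbb E[f_x\tilde f_x].$$
If $h$ is adjusted to keep $m$ fixed, the response (6) therefore becomes
$$\frac12\int_0^s\mathbb E[C^3f_{uu}\tilde f_{uu}]\,dr .$$
This is a Gram kernel, so $\Lambda$ is convex in $\gamma$. The integral in (1) is strictly convex. Hence, for each $\ell$, the first-order conditions in $(h,\gamma)$ have at most one solution. A minimizer exists because $\min_\gamma\mathcal P-hm$ is coercive in $h$.

Backward extension along a one-dimensional martingale diffusion preserves convexity in $u$. Both $u^2$ and $-S(u)$ are convex. Thus, at fixed $m$, the function $Q$ increases with $\gamma$ and with $\beta$.

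Now write $\gamma(\ell s)=\beta\zeta([0,s])$ and keep the probability measure $\zeta$ fixed. The integral in (1) is then independent of $\ell$, and
$$\partial_\ell\Lambda=\frac\beta2\Big(1-\int s\,Q(\ell s)\,\zeta(ds)\Big).$$
Rescaling time to $[0,1]$ multiplies $\gamma$ and $\beta$ by $\sqrt\ell$. So $Q(\ell s)$ increases with $\ell$, and $\Lambda$ is concave in $\ell$.

It follows that $\min_{h,\gamma}(\mathcal P-hm)$ is strictly concave in $\ell$. It tends to $-\infty$ at both ends: test with a single atom, at $0$ for small $\ell$ and at $\ell-T\sqrt\ell$ for large $\ell$. This proves existence and uniqueness. Continuity and the formula for $F_T'$ follow from uniqueness and compactness. The bound on $h_T$ follows from $C\le\beta(1-u^2)$. ∎

## 4 Results

**Theorem 1.** *Suppose there is a retrieval solution with overlap $m$ at $(\alpha,T)$, where $T\le\alpha$. Assume that $\alpha\ge0.1381$ or $m\ge0.961$. Then $F_{T'}'(m)>0$ for every $0<T'<T$. In particular, at $(\alpha,T')$ there is a retrieval solution whose overlap exceeds $m$ and is a local maximum of $F_{T'}$.*

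**Theorem 2.** *The retrieval boundary $\alpha_c(T)$ is strictly decreasing on $0<T\le0.03$.*

Both follow from a local statement.

**Proposition.** *Under the assumptions of Theorem 1,*
$$\limsup_{\beta'\to\beta}\frac{h_{1/\beta'}(m)-h_{1/\beta}(m)}{\beta'-\beta}<0 .$$

Indeed, the continuous function $\beta\mapsto h_{1/\beta}(m)-m$ then crosses zero downwards at each of its zeros in $[1/\alpha,\infty)$. It thus has at most one zero there, and is negative afterwards. Since $F_{T'}'\to-\infty$ at $1$, the maximum of $F_{T'}$ on $[m,1)$ is interior. This gives Theorem 1.

To prove the Proposition, take a sequence $\beta_n\to\beta$ with $\beta_n\ne\beta$, and the corresponding saddle points with overlap $m$. Passing to a subsequence, we may assume that all of them have $t_0=t_1$, or that all have $t_0<t_1$.

### 4.1 Location of the retrieval solutions

Call a saddle point *regular* if
$$m>0.93,\qquad h<1.001\,m,\qquad y>2.06,\qquad\chi<0.22 .\tag{8}$$
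This is an open condition, because $t_0$ is upper semicontinuous.

**Lemma 2.** *A retrieval solution with $\alpha\ge0.1381$ or $m\ge0.961$ is regular.*

*Proof.* Appendix A(ii) shows that
$$(1-m^2)\operatorname{artanh}m\le h\chi\le-\frac{1-m^2}m\ln(1-m^2).\tag{9}$$
Also $m\le\operatorname{erf}(y/\sqrt2)$. These two facts settle the case $m\ge0.961$.

Let $\alpha\ge0.1381$, and put $x=|X_{t_0}|/\sqrt{t_0}$. By (4) and Gaussian integration by parts,
$$\sqrt{\alpha Q(t_0)}=\frac{m(1-\chi)}y=\mathbb E\big[|u|f(x)\big],\qquad f(x)=(y+y^{-1})\tanh yx-x .\tag{10}$$
The function $f$ is concave and at most $y$. Its mean is
$$A(y)=y^{-1}\operatorname{erf}(y/\sqrt2)-2\phi(y).$$
This mean is positive, increases on $(0,2.06]$, and satisfies $\max_yA(y)/y=0.2140\ldots$

Choose $x_0$ on the increasing branch of $f$ so that $\tilde f(x)=f(\min(x,x_0))$ also has mean $A$. Then $f-\tilde f$ changes sign once, from $+$ to $-$. Since $|u|$ increases, $\mathbb E[|u|f]\le\mathbb E[|u|\tilde f]$. Cauchy–Schwarz gives $\alpha\le\mathbb E\tilde f^2$.

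For $y\le0.85$ this is at most $yA(y)<0.133$. For $y\ge0.85$ put $d=0.258\,\phi(y)/y$. On $[0,1/(4y)]$ the density of $x$ is at most $8yd$. Since $(1-d)f(1/(4y))>0.215y$, concavity shows that $x_0\le1/(4y)$. It also gives
$$A\ge(1-d)f(x_0),\qquad\operatorname{Var}\tilde f\le\tfrac23\,d\,f(x_0)^2 .$$
Hence
$$\alpha\le A(y)^2\Big(1+\frac{2d}{3(1-d)^2}\Big).$$
On each of $[0.85,1.75]$, $[1.75,2]$ and $[2,2.06]$, evaluate $A$ at the right endpoint and $d$ at the left. The resulting bounds are $0.1331$, $0.1376$ and $0.13808$. Thus $y>2.06$.

Finally,
$$m^2\le Q(t_0)\,\mathbb E\tanh^2kX_{t_0}\le Q(t_0)\operatorname{erf}(y/\sqrt2).$$
So (10) gives $1-\chi>0.78$, and then (9) gives $m>0.93$. ∎

### 4.2 The replica symmetric case

Suppose that all saddle points of the sequence, and hence the limit, have $t_0=t_1$. Put $v=\beta^2t_0$, $\eta=\beta h$ and $Y=\beta X_{t_0}$, and write $q$ for $q(t_0)$. The equations are
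$$m=\mathbb E\tanh Y,\qquad q=\mathbb E\tanh^2Y,\qquad T=1-q+\sqrt{\alpha q/v}.$$
At fixed $m$ they determine $\eta$, $T$ and $h=\eta T$ as smooth functions of $v$.

Let $w=\eta/v$. Let $\langle\cdot\rangle$ and $\operatorname{Var}$ refer to the law of $Y$ weighted by $\operatorname{sech}^2Y$. Gaussian integration by parts gives
$$\eta'=\langle\tanh Y\rangle=\frac{\eta-\langle Y\rangle}{2v}>0,\qquad(\ln(1-q))'=\frac{\operatorname{Var}Y-v}{2v^2}.$$
Using $\chi=\beta(1-q)$, we obtain
$$\frac{2v^2h'}h\le-\frac{\langle Y\rangle}w+\chi\langle Y^2\rangle+(1-\chi)\frac{v(1-q)}{2q}.\tag{11}$$
It suffices to show that the right side is negative at the limit point. Then $h'<0$ and $T'<0$, so $dh/d\beta<0$.

By (10) we have $T\le\alpha<1$, so $1-\chi\le q$. Hence $w=mT(1-\chi)^2/(\alpha q)\le1$. Also $v=y^2/w^2>4/w^2$. From $\sinh wY\ge wY$ for $Y>0$ and $e^{-Y^2/2v}\ge1-Y^2/2v$, we get
$$\frac{\langle Y\rangle}w\ge\frac{\pi^2}{12}\,\frac{1-0.44w^2}{M(w)} .$$
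Since $Y\coth wY$ increases with $|Y|$, dropping the Gaussian factor gives
$$\frac{w\langle Y^2\rangle}{\langle Y\rangle}\le\frac{wM''}{M'}=\frac{z^2}d+2d-2\le1+2w^2 .$$
Here $z=\pi w/2$ and $d=1-z\cot z\in[z^2/3,w^2]$. It therefore suffices to prove
$$\frac{v(1-q)}{2q}<0.82\,(1-0.44w^2)(1-0.42w^2)(1-0.57w^2).\tag{12}$$

For $w\le0.16$ the right side exceeds $0.79$. The AT inequality $H'(t_0)\le0$ bounds the left side by $1/(2\langle\operatorname{sech}^2Y\rangle)$. This is less than $0.77$, because $\langle\operatorname{sech}^2Y\rangle\ge0.66/M(w)$.

For $0.16\le w\le1$, note that $q\ge\mathbb E[\tanh Y\tanh wY]=m$. The left side of (12) equals $m\chi/(2qw)\le0.11/w$. The right side, multiplied by $w$, is log-concave and exceeds $0.114$ at both endpoints. This proves (12).

### 4.3 Broken replica symmetry

The following three lemmas are proved in Appendices B, C and D.

**Lemma 3.** *For a regular saddle point with $t_0<t_1$ one has $I=[t_0,t_1]$ and $\gamma(t_0)\ge k$. Moreover $\gamma(t)\le\frac34C(t,0)\le\frac34\beta$ on $[t_0,t_1)$.*

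Suppose that all saddle points of the sequence have $t_0<t_1$. By Lemma 3 their supports $I_n$ are intervals whose endpoint atoms are bounded below. Hence $I_n\to I$. The limit is *marginal*, meaning that $Q'=q'$ on $I$. The interval $I$ may be a single point.

For the limit point, put
$$\mu=\frac{Q'}{1-Q},\qquad D_t=\partial_t+\mu(t).$$
We introduce the *test functions*
$$b^t=C^2-\mu(1-u^2)\ \text{ at time }t\in I,\qquad b^\star=c_\star(1-u^2)-2T^2S(u)\ \text{ at time }t_1 .$$
The constant $c_\star$ is chosen so that $b^\star$, like $b^t$, has mean zero. By Section 3.2,
$$D_sD_tK(s,t)=2\,\mathbb EC^3\,\delta(s-t)+L(s,t),\tag{13}$$
where $L$ is symmetric and $L(s,t)=D_sK(s;b^t)$ for $s<t$. Put also $L(s,\star)=D_sK(s;b^\star)$. The next lemma is the central point of the paper.

**Lemma 4.** *For a regular saddle point with $t_0<t_1$, one has $L(s,t)\le0$ and $L(s,\star)\le0$ for all $s\ne t$ in $(t_0,t_1)$.*

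At time $t_0$, define $\lambda=Q'/\chi$ and
$$a_1=\mathbb E[uC],\quad a_2=\mathbb E[XuC],\quad a_3=\mathbb E[u^2C],\quad e_1=\mathbb E[XC],\quad e_2=\mathbb E[X^2C].$$
For a test function $b$, extended back to $t_0$, define
$$B_0=-\mathbb E[ub_x],\qquad B_1=-\mathbb E[b_x],\qquad B_2=-\mathbb E[X^2b].$$
Gaussian integration by parts gives $\mathbb E[Xb_x]=hB_1-B_2/t_0$.

**Lemma 5.** *For a regular marginal saddle point, $Q(t_0)>0.99$, $\lambda\ge4.9k$, and*
$$0.285\frac\chi\lambda\le\frac{a_1}k\le a_2\le0.44\frac\chi\lambda,\qquad0.325\le\frac{a_3}\chi\le0.35,\qquad0\le\frac{e_1}k\le e_2\le0.55\frac\chi{\lambda^2}.$$
*Every test function satisfies*
$$B_2>0,\qquad0\le B_1\le kB_2/t_0,\qquad B_0\ge0.042\,\lambda^3B_2 .$$

We now complete the proof of the Proposition.

**(i) Linearization.** Translate the time axis of the $n$-th saddle point so that its diffusion starts at $-\tau_n$, where
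$$(t_0+\tau_n)(1-\chi_n)^2=t_0(1-\chi)^2 .\tag{14}$$
Fix $t^*\in(t_1,\ell)$, let $G_n(t)=\int_0^t(\gamma_n-\gamma)$ on $[0,t^*]$, and put
$$\varepsilon_n=|\beta_n-\beta|+|h_n-h|+|\tau_n|+\|G_n\|_\infty\to0 .$$
Along a subsequence, the three scalar differences divided by $\varepsilon_n$ converge to $\dot\beta,\dot h,\dot\tau$, and $G_n/\varepsilon_n$ has a weak-$*$ limit $G$. This limit vanishes before $t_0$ and has slope $\dot\beta$ after $t_1$.

Integrate the response formulas along the segment joining the two sets of data, and integrate by parts in time. On $[t_0/2,t^*]$ this gives
$$H_n'-H'=-\omega_nG_n+r_n,\qquad\omega_n\to\omega:=2\,\mathbb EC^3+2q'/\Gamma>0 .\tag{15}$$
The term $r_n$ is linear in the three scalar differences, in $G_n(t^*)$, and in an integral of $G_n$ against a bounded kernel. By (6) and (7), all coefficients converge uniformly, and the kernel is continuous on each side of the diagonal. The differences $H_n-H$ and $\chi_n-\chi$, and the difference of the overlaps, have expressions of the same form as $r_n$. After division by $\varepsilon_n$, they converge uniformly to their linearizations.

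The limit $(\dot\beta,\dot h,\dot\tau,G)$ is not zero. Otherwise $r_n=o(\varepsilon_n)$, and (15) would give $G_n=o(\varepsilon_n)$ on $I\cap I_n$. On each complementary interval, $\gamma_n-\gamma$ has one sign, up to an error $|\beta_n-\beta|$. So $G_n$ is controlled there by its endpoint values. We would obtain $\varepsilon_n=o(\varepsilon_n)$.

Furthermore, $\dot H=0$ on $I$. If $t_0<t_1$, this holds because each interior point eventually lies in $I_n$. If $t_0=t_1$, let $s_n$ be the nearest point of $I_n$. Then $|s_n-t_0|=O(\varepsilon_n)$, and marginality gives $H_n(s_n)-H(s_n)=-H(s_n)=O(\varepsilon_n^2)$.

**(ii) Coordinates.** The change of $\beta$ adds $\frac12\dot\beta(b^\star+c_\star u^2)$ to $\Phi$ at time $t_1$, up to a constant. We count the second term as a point mass in the variation of $\gamma$. That variation is then a distribution $\dot\gamma$ supported on $I$. It has a unique representation
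$$\int f\,\dot\gamma=\theta_0f(t_0)+\int_I\theta(s)\,D_sf\,ds,\qquad\theta\in L^\infty(I).$$
Indeed, $f=1-Q$ determines $\theta_0$, and $\theta$ then solves
$$G(t)=\theta_0-\theta(t)+\int_{t_0}^t\mu\theta .\tag{16}$$

Just before $t_0$, the variation of $u$ is $\theta_0uC+b_x/2$, where
$$b=\dot\beta\,b^\star+\int_I\theta(s)\,b^s\,ds .$$
The Gaussian variable $X_{t_0}$ changes by $\delta+\epsilon X_{t_0}$, where $\epsilon=\dot\tau/(2t_0)$ and $\dot h=\delta+\epsilon h$. The total variation of $u(t_0,X_{t_0})$ is thus
$$\Delta=(\theta_0u+\delta+\epsilon X)\,C+b_x/2 .$$
By (4) and (14), $\dot\chi=\epsilon(1-\chi)$, $\dot\Gamma(0)=\epsilon\Gamma(0)$ and $\dot q(t_0)=0$. Now use that $m$ is fixed, that $t_0\chi=\mathbb E[(X-h)u]$, and that $\dot H(t_0)=0$. We obtain
$$\mathbb E\Delta=0,\qquad\mathbb E[X\Delta]=t_0\epsilon,\qquad\mathbb E[u\Delta]=0 .\tag{17}$$

**(iii) The equations at $t_0$.** Written out, (17) reads
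$$\begin{aligned}-\chi\delta-e_1\epsilon&=p_1:=\theta_0a_1-B_1/2,\\(t_0-e_2)\epsilon-e_1\delta&=p_2:=\theta_0a_2+(hB_1-B_2/t_0)/2,\\a_3\theta_0+a_1\delta+a_2\epsilon&=B_0/2 .\end{aligned}$$
Let $b$ be a nonnegative combination of test functions, and put $\hat\theta=B_0/(2a_3)$. Take any $\theta_0\ge\hat\theta$ and write $U=\theta_0\chi/\lambda$.

Lemma 5 gives $k^2B_2/2\le0.348U$. Since $k^2t_0=kh=y^2$, we get
$$0.2\,kU\le p_1\le0.44\,kU,\qquad0.2\,U\le p_2\le0.788\,U .$$
Also $e_2\le0.0012\,t_0$ and $e_1p_1/\chi\le0.011U$. The first two equations therefore yield
$$0\le t_0\epsilon\le0.79\,U,\qquad0.2\,kU\le-\chi\delta\le0.45\,kU .\tag{18}$$
It follows that $-0.03\,a_3\theta_0\le a_1\delta+a_2\epsilon\le0$.

The case $b=0$ shows that (17) is a nonsingular system for $(\theta_0,\delta,\epsilon)$. For nonnegative combinations $b$, the intermediate value theorem places its solution in
$$\hat\theta\le\theta_0\le\hat\theta/0.97 .\tag{19}$$
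For a nonzero such combination, $U>0$, and (18) gives
$$\chi\dot h=\chi\delta+\chi kt_0\epsilon\le(-0.2+0.22\times0.79)\,kU<0 .\tag{20}$$

We record two further consequences of (18) and Lemma 5, in which we use $\lambda>20$. For $t\in I$,
$$0\le\epsilon\Gamma(0)\le\theta_0,\qquad\big|\mathbb E[(\delta+\epsilon X)b^t_x]\big|\le0.01\,\theta_0\,B_0(b^t).\tag{21}$$

**(iv) The equation on $I$.** We have
$$\dot q(t)=2\int_{t_0}^t\big(G-\dot\Gamma(0)\big)\frac{dQ}\Gamma .$$
For $s\le t$, put
$$J(s,t)=\int_s^t\frac{dQ}\Gamma+\frac{1-Q(t)}{\Gamma(t)} .$$
Since $\Gamma$ decreases, $J(s,t)\ge J(s,s)>0$. By (13) and (16), the equation $D_t\dot H=0$ becomes
$$\omega(t)\theta(t)=\int_I\big(L_1(s,t)-L(s,t)\big)\theta(s)\,ds-\dot\beta L(t,\star)+\Xi(t),\tag{22}$$
where
$$\begin{aligned}L_1(s,t)&=2\mu(s)\mu(t)\big(J(s,t)-J(s,s)\big)\mathbf 1_{s<t}\ \ge0,\\ \Xi(t)&=\theta_0B_0(b^t)-\mathbb E[(\delta+\epsilon X)b^t_x]+2\mu(t)J(t_0,t)\big(\theta_0-\dot\Gamma(0)\big).\end{aligned}$$

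Through (17), $\Xi$ is a linear function of $b$. By (21), it is nonnegative on nonnegative combinations of test functions. Together with Lemma 4, this puts (22) in the form
$$\theta=\mathcal A\theta+\dot\beta\,\theta^\star ,\tag{23}$$
where $\mathcal A$ is a positive operator on $L^\infty(I)$ and $\theta^\star\ge0$.

**(v) A supersolution.** Assume $t_0<t_1$. Translating time is an exact symmetry of the equations. Its derivative has $\dot\gamma=d\gamma$, $\dot\beta=\dot h=\dot\Gamma(0)=0$, $\dot\tau=1$, and $\dot Q=\dot q=Q'$ on $I$. Its coordinates are
$$\bar\theta(s)=\frac{\int_{(s,t_1]}(1-Q)\,d\gamma}{1-Q(s)},\qquad\bar\theta_0=\frac\chi{1-Q(t_0)},\qquad\bar\epsilon=\frac1{2t_0},\qquad\bar\delta=-\frac k2 .$$
The function $\bar\theta$ is bounded above and below by positive constants. Because now $\dot q(t_0)=Q'(t_0)$, it satisfies (22) with the additional term $\mu(t)Q'(t_0)$ on the right, and with $\bar\Xi$ computed from the barred variables.

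Let $\bar b=\int\bar\theta(s)b^s\,ds$, and let $\hat\theta$, $\theta_0$ and $\Xi$ be assigned to $\bar b$ by (17). We claim that $\bar\Xi\ge\Xi$.

The identity $2\mathbb E[u\bar\Delta]=Q'(t_0)$ and the bound $ha_1\ge a_2$ give
$$\bar\theta_0-\hat\theta\ge Q'(t_0)/(2a_3)\ge1.42\lambda .$$
Cauchy–Schwarz gives $(1-Q)Q'\ge(\chi-a_3)^2$ at $t_0$, so $\bar\theta_0\le2.4\lambda$. Hence $\hat\theta\le\lambda$, and (19) yields
$$\bar\theta_0\ge1.01\,\theta_0+\lambda .$$
Finally,
$$\mathbb E[(\bar\delta+\bar\epsilon X)b^t_x]\le kB_1(b^t)\le0.01\lambda B_0(b^t).$$
With (21), this proves the claim.

Thus $\mathcal A\bar\theta\le\bar\theta-\mu Q'(t_0)/\omega$. So $\mathcal A$ is a strict contraction for the norm $\sup|\theta/\bar\theta|$, and $(1-\mathcal A)^{-1}$ is positive. If $t_0=t_1$, there is no $\theta$, and steps (iv) and (v) are not needed.

If $\dot\beta=0$, then (23) and (17) force the whole limit to vanish, contrary to (i). So we may divide by $\dot\beta$. Then $\theta/\dot\beta\ge0$, and (20) gives $\dot h/\dot\beta<0$. This proves the Proposition and Theorem 1. ∎

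### 4.4 The retrieval boundary

We first exhibit one retrieval solution. Take a single atom, with $y=2.14$ and $\beta\sqrt{t_0}=15$. These data determine $m$ and $q$. The conditions $h=m$ and (4) then determine $T$, $\alpha$ and $\ell$.

Use (5), the bound $f(x)\le y\tanh yx$, and the fact that $\rho(x)\ge\rho(0)$ on $[0,h]$. They give
$$\sqrt{\alpha q}\ge A(y)-2\phi(y)\big(M(y/15)-1\big)>0.37067,\qquad1-q>0.00538,\qquad m>0.967 .$$
Thus $\alpha>0.1381$ and $0.03<T<0.032$.

This $\gamma$ is the minimizer. Indeed,
$$t_0Q'(t_0)\le20\,\phi(y)M(y/15)<q,$$
so $H'(t_0)<0$. Before $t_0$ the function $H$ is convex, and after $t_0$ it is concave by Appendix B(i). Hence $t_0$ maximizes $\int_0^tH$.

By Theorem 1, $\alpha_c(T)>0.1381$ for all $T\le0.03$. By (10) and Lemma 2, $\alpha_c(T)<1$.

Retrieval solutions with $\alpha\ge0.1381$ have $0.93<m\le\tanh\beta$. By Lemma 1 and compactness, there is therefore a retrieval solution at $\alpha=\alpha_c(T)$, with some overlap $m$. For $T'<T$, Theorem 1 gives $F_{T'}'(m)>0$. This inequality persists at slightly larger loads, and it again produces a retrieval solution there. Hence $\alpha_c(T')>\alpha_c(T)$, which proves Theorem 2. ∎

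## 5 Relation with the Parisi–Toulouse Hypothesis

In the form used in [5], the hypothesis says that $h_T(m)$ does not depend on $T$ below the AT line. Equivalently, the entropy does not depend on $m$. The Proposition replaces this equality by a strict inequality at the retrieval solutions it covers.

The proof also indicates why the hypothesis is so accurate. Most of the effect of cooling is the term $c_\star u^2$, which a shift of the upper atom absorbs. Only the remainder $b^\star$ acts on the rest of the solution. On the AT line, if the density of local fields is treated as constant, its strength $B_0(b^\star)$ is proportional to $\pi^2/9-1$. This number is small and positive. Lemma 4 is what carries its sign through the continuum of RSB levels.

## 6 Summary and Discussion

For the standard Hopfield model, the reentrance of the RS retrieval boundary is absent from the Parisi solution. On $0<T\le0.03$, cooling strictly increases the capacity. This confirms the conjecture of [5] for that model and rules out an exactly vertical boundary.

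The results concern the static retrieval solutions defined in Section 2. They do not explain the larger capacities reported in simulations of the dynamics. We have not proved monotonicity of the boundary at high temperature, where RS theory shows no reentrance. The conjecture of [5] also covers networks with low activity. Our argument uses the symmetry $x\mapsto-x$ of the local field, and does not settle that case.

## Appendix A. Shape of the Solution

In the appendices $x>0$, and monotonicity is meant in the weak sense. We use the monotone form of l'Hôpital's rule: if two functions vanish at a common endpoint, monotonicity of the ratio of their derivatives passes to their ratio. Put
$$Z=-\frac{C_x}{2C},\quad p=Z_x,\quad g=\gamma u,\quad c=\gamma C,\quad j=p-c,\quad C_0=C(t,0).$$
In this appendix we may assume, by approximation, that $\gamma$ is smooth, apart from the jump at $t_0$ in part (iii).

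**(i) Curvature inequalities.** Let $\mathcal L=\partial_t+\frac12\partial_x^2+(g-2Z)\partial_x$. Put $w_+=j_x+2Zj$ and $w_-=Zj-j_x$. Differentiating the Parisi equation gives $\mathcal LZ=-2cZ$ and
$$\begin{aligned}\mathcal Lj&=(c+2j)j-\gamma'C,\\ \mathcal Lw_+&=(4c+8j)w_+-12pZj,\\ \mathcal Lw_-&=(c+5j)w_--3Zj^2-3\gamma'ZC .\end{aligned}$$
These three functions are bounded and vanish at time $\ell$, and $w_\pm$ vanish at $x=0$. The maximum principle, applied first to $j$, yields
$$j\ge0,\qquad Z\ge g,\qquad-2Zj\le j_x\le Zj .\tag{24}$$
We also use that $Z/x$ decreases [11, Section 1.2, Step 2, and Section 3].

**(ii) Consequences.** Put $\kappa=Z/u$ and $\vartheta=C/(1-u^2)$.

By (24), $p/C$ increases. So $\kappa$ increases, $p\ge\kappa C$, and $C+uZ$ increases. The derivatives of $Z-g$ and $u/\sqrt C$ have the decreasing ratio $j\sqrt C/(C+uZ)$. Hence $\sqrt C(\kappa-\gamma)$ and $\sqrt C\kappa$ decrease.

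Since $dC=-\kappa\,d(u^2)$, the function $\vartheta$ increases and lies in $[\kappa,\frac32\kappa]$. Consequently $C/(1-u^2)^{2/3}$ decreases, and
$$C_0\ge\gamma,\qquad\kappa\ge\tfrac23C_0,\qquad u\ge\tanh C_0x,\qquad C+uZ\ge C_0 .\tag{25}$$

The ratio $xC/u$ decreases, because $1-2xZ$ does. As $Z/x$ decreases, $C$ is log-convex in $x^2$. So is $u/x=\int_0^1C(sx)\,ds$. The function $u\vartheta/x$ is the hazard rate, in the variable $x^2$, of the log-convex density $uC/x$. It therefore decreases. Integration gives
$$\operatorname{artanh}u\le x\vartheta\le-u^{-1}\ln(1-u^2),$$
which is (9).

Finally, let $\zeta=C^2/(1-u^2)$. Then $-\zeta_x=2u\vartheta\,C(2\kappa-\vartheta)$, and
$$\partial_x\big(C(2\kappa-\vartheta)\big)\le-2uC(\kappa-\vartheta)^2\le0 .$$
Thus $\zeta$ is decreasing and convex in $x^2$. In particular $\mu\le C_0^2$, since $\mu$ is an average of $\zeta$.

**(iii) The density.** For $t\ge t_0$ put $W=g-\rho_x/\rho$ and $P=\int_0^x\rho$. The function $\hat\rho=\rho e^{-\gamma\Phi}$ solves $\hat\rho_t=\frac12\hat\rho_{xx}-\gamma'\Phi\hat\rho$. Its Brownian bridge representation shows that $W-x/t$ and $W_x$ are bounded. Moreover,
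$$W_t=\tfrac12W_{xx}-WW_x+\gamma'u,\qquad W(t_0,x)=x/t_0+g-k\tanh kx .$$
The function $g+x/t$ is a supersolution. Hence $-\rho_x/\rho\le x/t$.

Now suppose $\gamma(t_0)\ge k$. At $t_0$, (25) shows that $C\cosh^2kx$ decreases, so $u/\tanh kx$ decreases to $1$. Thus $W\ge0$ and $W/x$ decreases at $t_0$. Both properties persist, the second because $w=W-xW_x$ satisfies
$$w_t=\tfrac12w_{xx}-(W+x^{-1})w_x-W_xw+\gamma'(u-xC).$$
The equation for $W_x$ gives, as long as the denominator is positive,
$$W_x\ge-\frac{k^2}{1-k^2(t-t_0)} .\tag{26}$$

By (ii), the function $V=C(W+2Z-2g)/u$ is nonnegative and decreasing. The ratio $r=\rho u/P$ solves
$$r_t=\tfrac12r_{xx}+(\rho/P-g)r_x+Vr .$$
It decreases at $t_0$. Indeed, $u/\tanh kx$ decreases, and so does
$$(\rho\tanh kx)_x/\rho=(h-x\tanh kx)/t_0 .$$
The Feynman–Kac formula and the order-preserving coupling of one-dimensional diffusions show that $\rho u/P$ decreases at all later times.

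## Appendix B. Proof of Lemma 3

**(i) Integration by parts.** Let $\langle\cdot\rangle$ be the average with weight $\rho C^2$, and put $\psi=4Z^2-2c$. Then $\bar\psi:=\langle\psi\rangle=Q''/Q'$. For odd $f$,
$$\langle f_x\rangle=\langle f\,(4Z-g+W)\rangle .\tag{27}$$
If $W\ge0$, this gives $\langle p\rangle\ge3\langle Z^2\rangle$.

For a single atom with $\beta\ge k$, one has $p=c$ after $t_0$. Hence $Q''<0$ there, and $H$ is concave, as used in Section 4.4.

**(ii) The lowest atom.** Let the saddle point be regular, with $t_0<t_1$. There is a time $t\ge t_0$ such that $\gamma(t)=\gamma(t_0)$, $H'(t)=0$ and $H''(t+)\le0$. If $t_0$ is not isolated in $I$, take $t=t_0$. Otherwise $H$ has integral zero over the first gap, and we take an interior maximum of $H$ there.

At this time,
$$Q'=q'\ge m^2/t_0,\qquad1/\Gamma\le Q'/(1-\chi),\qquad Q'^2\le\chi\,\mathbb EC^3 .$$
So $H''\le0$ gives $\mathbb EC_x^2\le2\gamma\,\mathbb EC^3/(1-\chi)$.

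Apply (27) to $f=u$, using $-\rho_x/\rho\le x/t_0$ and $xC\le1$. This gives
$$\mathbb EC^3\le\frac{\mathbb EC_x^2}{\kappa(0)}+\frac\chi{t_0}\le\frac{\mathbb EC_x^2}{\kappa(0)}+0.02\,\mathbb EC^3 ,$$
because $\chi^2t_0/m^4<0.02$. Furthermore,
$$C_0\ge Q'/\chi\ge4.2k .\tag{28}$$
Hence $\gamma(t_0)\ge0.49\times0.78\times\frac23C_0>k$, and Appendix A(iii) applies.

Since $1-Q(t_0)\le\chi/k$ and $q'\ge m^2/t_0$, we have $k^2(t_1-t_0)\le h\chi/m^2<\frac14$. By (26),
$$W_x\ge-\tfrac32k^2\qquad\text{on }[t_0,t_1].\tag{29}$$

**(iii) Gaps.** On a gap $(s_1,s_2)$ of $I$, we have $\int_{s_1}^tH\le0$, with equality at $s_2$. Either $H$ vanishes on the gap, or $H'$ takes the signs $-,+,-$ in that order. In both cases $\ln(Q'/q')$ has an interior local maximum. At that time
$$\bar\psi=2\gamma/\Gamma>0,\qquad\bar\psi'\le\bar\psi^2/2 .\tag{30}$$

Itô's formula gives
$$\bar\psi'=\operatorname{Var}\psi+\langle4p^2+2c^2-16Z^2p-32Z^2c\rangle .$$
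Define $\tau$ by $\tau\rho C^2=\int_x^\infty\rho C^2(\psi-\bar\psi)$. Then $\tau\ge0$, since $\psi$ increases, and $\langle\tau f_x\rangle=\operatorname{Cov}(\psi,f)$. We claim that
$$\begin{aligned}\bar\psi'={}&\tfrac12\big\langle W\big[\psi_x-(\psi-\bar\psi)(2Z+g)\big]\big\rangle+\big\langle(4Z-2\tau)(Zj-j_x)\big\rangle\\&+\big\langle\tau j(2Z-g)\big\rangle+\bar\psi\langle j\rangle .\end{aligned}\tag{31}$$
To check this, eliminate $W$ by (27), and eliminate $\tau$ using $gj=(gZ-g^2/2+c/2)_x$. The right side becomes
$$\operatorname{Var}\psi+\big\langle\psi j+\tfrac12\psi_{xx}-3Z\psi_x+4Z(Zj-j_x)\big\rangle,$$
which expands to the preceding expression.

The third term of (31) is nonnegative. The fourth exceeds $\bar\psi^2/2$, because $\langle j\rangle-\bar\psi/2=\langle p-2Z^2\rangle>0$.

For the second term it suffices to show $\tau\le2Z$. The function $(2Z-\tau)\rho C^2$ vanishes at $0$ and at infinity. Its derivative is $-2\rho C^2E$, where
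$$E=Z(2Z-g+W)+\bar\psi/2-j .$$
By (24), $E_x\ge Z(2p+W_x)$. At a zero of $E$, we have $p\ge c+Z^2\ge\gamma C_0\ge k^2$. By (29), $E$ crosses zero only upwards. Hence $\tau\le2Z$.

For the first term, set
$$f_1=2Z^2+\tfrac32Zg+\tfrac12g^2,\qquad f_2=\tfrac12Z+g,\qquad f=xf_1+f_2-x\,\partial_xf_2\ge0 .$$
From (24) we have
$$(4Z-g)f_2\ge f_1,\qquad(4Z-g)f_1\ge4Z^2(2Z+g),\qquad-\partial_x^2f_2\le2Z\,\partial_xf_2 .$$
It follows that
$$f_x-(4Z-g)f\le x\big[(7Z+g)p+\tfrac{15}2Zc-4Z^2(2Z+g)\big]\le x\big[\psi_x-\psi(2Z+g)\big].$$
The weight $C^2e^{\gamma\Phi}$ has logarithmic derivative $-(4Z-g)$. So, for every $a>0$,
$$\int_0^axC^2e^{\gamma\Phi}\big[\psi_x-\psi(2Z+g)\big]dx\ge0 .$$
Since $\hat\rho W/x$ is nonnegative and decreasing, and $\bar\psi>0$, the first term of (31) is nonnegative.

This contradicts (30). Thus $I=[t_0,t_1]$. On $I$ we now have $Q=q$, so $Q''\ge0$ and (28) hold throughout.

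**(iv) The upper bound.** On $[t_0,t_1)$, the inequality $Q''\ge0$ gives $\langle c\rangle\le2\langle Z^2\rangle\le\frac23\langle p\rangle$. Hence $\langle c\rangle\le2\langle j\rangle$.

The function $j/C$ increases, while
$$\rho C^2/(1-u^2)=\rho\sqrt C\cdot C^{3/2}/(1-u^2)$$
decreases. Chebyshev's inequality in the variable $u$ gives
$$\gamma\le3\int_0^1\frac jC(1-u^2)\,du\le6\int_0^1\frac jC(1-u)\,du=3(C_0-\gamma).$$
This completes the proof. ∎

## Appendix C. Proof of Lemma 4

**(i) An invariant cone.** For a test function $b$, put $\Psi=\int_0^x\rho b$. Both $\Psi$ and $P$ solve
$$\Psi_t+\tfrac12\Psi_{xx}+W\Psi_x=0 .\tag{32}$$

At its own time, $b$ is $1-u^2$ times a decreasing function that is convex in $x^2$. For $b^t$ this is Appendix A(ii). For $b^\star$, in units where $\beta=1$, it amounts to saying that $S(\tanh x)\sinh(2x)/x$ decreases to $1$. The ratio of the derivatives of $S(\tanh x)$ and $x/\sinh2x$ is
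$$\frac{z(\cosh z-1)}{z\cosh z-\sinh z},\qquad z=2x .$$
This decreases to $1$, since the ratio of the Taylor coefficients is $(2n+1)/(2n)$.

In particular, $b$ has mean zero, decreases while it is positive, and is nonpositive afterwards. So $\Psi/P$ is nonnegative and decreasing. By (32) and monotone coupling, this remains true at all earlier times in $I$.

Consequently $\Psi-Pb\ge0$. If $F$ vanishes at $0$ and at infinity, and $F/P$ decreases, then
$$\int_0^\infty Fb_x\,dx=\int_0^\infty(F/P)_x\,(\Psi-Pb)\,dx\le0 .\tag{33}$$
Taking for $F$ the function $\Psi$ of another test function $\tilde b$ shows that $\mathbb E[\tilde bb]\ge0$.

**(ii) The sign.** Let $b$ be a test function belonging to a time later than $s$. By (6) and (7),
$$D_sK(s;b)=\mathbb E[Cb_{xx}]+\mu\,\mathbb E[ub_x]+\tfrac12R_s[b^s,b].$$
The time derivative of $\mathbb E[b^sb]$ is $\mathbb E[b^s_xb_x]$. Integration by parts and (i) give
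$$R_s[b^s,b]=\gamma(s)\,\mathbb E[b^sb](s)-\int_{[t_0,s]}\mathbb E[b^sb]\,d\gamma\le\gamma(s)\,\mathbb E[b^sb](s).$$
Hence $D_sK(s;b)\le\int Fb_x$, where, at time $s$,
$$F=-(\rho C)_x+\mu\rho u-\frac\gamma2\int_0^x\rho b^s=(V+\mu)\rho u+\frac\gamma2\int_0^x\rho\,\Omega ,$$
$$\Omega=(1-u^2)\big[\zeta+\mu-2\vartheta u\,(2Z-g+W)\big].$$

By Appendix A(iii), $(V+\mu)\rho u/P$ decreases. The function $\Omega=2(\rho uC)_x/\rho-b^s$ has mean zero. We examine its bracket in two regions.

- Where $C\le C_0/3$, use (25) and $\mu\le C_0\vartheta$. The bracket is at most $\vartheta(3C-C_0)\le0$.
- Where $C\ge C_0/3$, we have $p\ge\kappa C\ge\frac29C_0^2>\frac32k^2$. By (29), $2Z-g+W$ increases, so the bracket decreases.

Thus $\Omega$ decreases while it is positive and is nonpositive afterwards. So $F/P$ decreases, and (33) proves the lemma. ∎

## Appendix D. Proof of Lemma 5

**(i) Moments at $t_0$.** Marginality gives (28). Let $d\nu=\rho\,du/\chi$, a probability measure on $[0,1]$. By (5) and $x\le\operatorname{artanh}(u)/C_0$,
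$$\chi\le\rho(0)M(k/C_0)\le1.024\,\rho(0).$$
Also $\rho\ge\rho(0)$ on $[0,h]$, and $u(h)>1-10^{-15}$. Thus $d\nu\ge0.976\,du$ on $[0,1-10^{-15}]$. The omitted interval is absorbed in the rounding below. This proves the bounds on $a_3/\chi=\int u^2d\nu$, and gives $h\chi\le0.202$.

Since $C$ decreases and $\vartheta$ increases, Chebyshev's inequality with weight $\rho(1-u^2)$ gives
$$(1-Q)Q'\le\chi(\chi-a_3)\le0.675\chi^2 .\tag{34}$$
With $Q'=Q/t_0$ and $Q\ge m^2$, we obtain $Q>0.993$. Hence $\lambda/k=Q/(h\chi)\ge4.9$. Jensen's inequality gives
$$\lambda=\int C\,d\nu\le C_0\int(1-u^2)^{2/3}d\nu\le C_0/1.29 .$$

Next,
$$e_2/\chi=\int x^2d\nu\le1.001\,M''(k/C_0)/C_0^2\le0.55/\lambda^2 .$$
The upper bounds on $e_1$, $a_1$ and $a_2$ follow from $\tanh kx\le kx$ and $a_2^2\le a_3e_2$.

For the lower bound on $a_1$, Cauchy–Schwarz gives
$$\int_0^1C\,du\int_0^1xu\,du=\frac12\int_0^1C\,du\int_0^1\frac{1-u^2}C\,du\ge\frac{\pi^2}{32}.$$
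Also $\int_0^1ux^3du\le\pi^2/(8C_0^3)$. Using $\tanh z\ge z-z^3/3$, we find
$$\frac{a_1}{k\chi}\ge\frac{0.976^2\pi^2}{32\lambda}-\frac{\pi^2k^2}{24C_0^3}\ge\frac{0.285}\lambda .$$

**(ii) Width of a test function.** Put $w(t)=\frac5{12}\sqrt{\mu(t)}$. By (34), $w(t_0)\ge\lambda/2$. We claim that
$$\frac{\Psi}{x\operatorname{sech}^2wx}\quad\text{decreases},\tag{35}$$
at the time of the test function and at all earlier times in $I$.

At its own time, write $b=(1-u^2)f$ and $\varpi=\rho(1-u^2)$. Lemma 3 and (25) give
$$-\varpi_x/\varpi\ge\tfrac54C_0\tanh C_0x\ge3w\tanh wx .$$
At $t_1$ this holds by continuity, or directly from (5) if $t_0=t_1$. Rescale $x$ so that $w=1$.

Up to constant factors, the numerator and denominator of (35) are the integrals over $\{z_1<x<z_2\}$ of
$$\big(f(z_1)-f(z_2)\big)\varpi(z_1)\varpi(z_2)$$
and
$$(z_2\tanh z_2-z_1\tanh z_1)\operatorname{sech}^2z_1\operatorname{sech}^2z_2 ,$$
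respectively. The ratio of these integrands decreases in each variable, for the following three reasons.

- The quotient $(f(z_1)-f(z_2))/(z_2^2-z_1^2)$ decreases, by convexity in $x^2$.
- With $d_n=(n-\frac12)^2\pi^2$,
$$\frac{z_2\tanh z_2-z_1\tanh z_1}{z_2^2-z_1^2}=\sum_{n\ge1}\frac{2d_n}{(z_1^2+d_n)(z_2^2+d_n)} .$$
Its logarithmic derivative in $z_i$ is at least $-2z_i/(z_i^2+d_1)\ge-\tanh z_i$.
- The logarithmic derivative of $\varpi(z)\cosh^2z$ is at most $-\tanh z$.

The second integrand is log-supermodular. We use Holley's inequality in its continuous form [15]: if two densities satisfy $\pi_2(a\vee a')\pi_1(a\wedge a')\ge\pi_2(a)\pi_1(a')$, then $\pi_2$ stochastically dominates $\pi_1$. It shows that the normalized restriction of that integrand to $\{z_1<x<z_2\}$ increases stochastically with $x$. This proves (35) at the time of the test function.

At earlier times, (32) shows that the ratio in (35) solves a backward Feynman–Kac equation. With $\tau=\tanh wx$, its potential is
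$$-2w'x\tau+w^2(3\tau^2-1)-2w\tau/x+W(1/x-2w\tau).$$
For $z=wx$ we have $\tau-z(1-\tau^2)\le z^2\tau$. Using (29) and the monotonicity of $W/x$, the $x$-derivative of the potential is at most
$$\big(\tau+z(1-\tau^2)\big)\big(-2w'+5w^3+3wk^2\big).$$
Since $Q''\ge0$, we have $\mu'\ge\mu^2$, so $2w'\ge5.76w^3$. Also $w\ge2.45k$. The potential therefore decreases, and monotone coupling propagates (35).

**(iii) The three integrals.** At $t_0$,
$$B_2=\int2x\Psi\,dx>0,\qquad t_0B_1=\int(x\tanh kx)_x\Psi\,dx\in[0,kB_2].$$
By (5),
$$B_0=-\int\big(C+u\rho_x/\rho\big)_x\Psi\,dx\ge\int\big[2ZC-k^2(u+xC)\big]\Psi\,dx .$$

Consider the function
$$2ZC-k^2(u+xC)-0.084\lambda^3x .$$
After division by $u$ it equals $(xC/u)(2Z/x-k^2)-k^2-0.084\lambda^3x/u$. So it changes sign at most once, from $+$ to $-$. By (35), it suffices to show that its integral against $\Psi_0=x\operatorname{sech}^2(\lambda x/2)$ is nonnegative.

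The measure $2xZC\,dx$ has mass one and second moment at most $\pi^2/(4C_0^2)$. Jensen's inequality and $\operatorname{sech}^2z\ge e^{-z^2}$ give
$$\int2ZC\,\Psi_0\ge e^{-\pi^2\lambda^2/(16C_0^2)}>0.690 .$$
The other two terms satisfy
$$k^2\int(u+xC)\Psi_0\le k^2\Big(\frac{4\ln2}{\lambda^2}+\frac{\pi^2}{12C_0^2}\Big)<0.1361,\qquad0.084\lambda^3\int x\Psi_0<0.5528 .$$
Their sum is less than $0.690$. Hence $B_0\ge0.042\lambda^3B_2$. ∎
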